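# EFFICIENT ESTIMATION OF SPARSE PRINCIPAL COMPONENTS IN VERY HIGH-DIMENSIONAL SPACES

Claude

*Autonomous unpublished manuscript*

*Abstract:* A method of sparse principal component analysis (PCA) has the oracle property if it is asymptotically as accurate as PCA on the variables with nonzero loadings. We show that this oracle is in general inefficient, and we determine the best attainable accuracy. For Gaussian data we find the exact local asymptotic minimax risk for sparse loading vectors, at every limiting ratio of the dimension $d$ to the sample size $n$, when the rest of the covariance matrix is unknown and need not be sparse. The bound is an explicit integral against a Marchenko–Pastur or semicircle law. It is attained by a procedure that selects the nonzero loadings and then uses the deleted variables to stratify the sample. If $d/n$ is bounded, the oracle is inefficient unless the deleted variables are asymptotically uncorrelated with the retained ones. If $d/n\to\infty$, deletion loses information exactly when the retained variables are correlated with a factor whose variance is at least of order $(d/n)^{1/2}$. In a two-factor example with $d=10n$, the variance of the oracle is 3.24 times the optimum.

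*Key words and phrases:* Common principal components, efficiency bound, high-dimensional data, local asymptotic normality, oracle property, random matrices, sparsity.

## 1. Introduction

Consider independent copies $\mathbf X^1,\ldots,\mathbf X^n$ of a $d$-dimensional vector $\mathbf X$ with covariance matrix $\Sigma$, and suppose that the loading vectors $\beta_1,\ldots,\beta_K$ of interest have few nonzero entries. Building on Johnstone and Lu (2009), Lee, Lee, and Park (2012) studied this problem in a sparse factor model with $d$ as large as a power of $n$. They proved that screening followed by penalized PCA is, to first order, as accurate as an oracle that deletes the variables with zero loadings and applies PCA to the rest.

Behind the oracle property lies the question of how accurately sparse loadings can be estimated at all. Deletion is harmless if the deleted variables are pure noise. But a zero loading only says that a variable is uncorrelated with $\beta_j^\top\mathbf X$. If that variable is correlated with the retained ones, this is a nontrivial equation for $\beta_j$, and the oracle ignores about $d$ such equations. When $d$ is at least of order $n$, each equation may be too weak to detect, and their covariance matrix cannot be estimated consistently. It is then unclear whether they can be used.

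We settle this question for Gaussian data with a bounded number of nonzero loadings. Theorem 1 computes the information in the deleted variables and says exactly when it vanishes. Theorem 2 gives an estimator that extracts this information without knowing the supports or the spectrum. Theorem 3 shows that no estimator does better, even one that knows both.

Minimax rates for sparse PCA were obtained by Birnbaum et al. (2013), Cai, Ma, and Wu (2013), and Vu and Lei (2013). Lei and Vu (2015) proved support recovery, and Gu, Wang, and Liu (2014) the oracle property, for general covariance matrices. Janková and van de Geer (2021) attained the variance of classical unconstrained PCA under a sparsity condition on an inverse Hessian. Koltchinskii, Löffler, and Nickl (2020) proved efficiency without sparsity when the effective rank is $o(n)$. To our knowledge, no efficiency bound was available for sparse loadings with a dense nuisance covariance matrix of dimension comparable to or larger than $n$.

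Several of our ideas have antecedents. Su et al. (2016) observed that inactive variables can improve efficiency in envelope models of fixed dimension. Our criterion is modeled on the envelope likelihood of Cook, Li, and Chiaromonte (2010) and the partial common principal components of Flury (1987). The deleted variables act as instruments, and invariance was used for optimal inference with many instruments by Chioda and Jansson (2009) and Kolesár (2018). There the instruments are fewer than the observations, and invariance leaves a parameter of fixed dimension. Here it leaves an entire spectrum. The kernel in our formula comes from the eigenvector overlaps of Ledoit and Péché (2011). In regression, Lu, Goodhill, and Hu (2026) and Stark, Köstenberger, and Dörnemann (2026) studied optimality within classes of spectral filters. Our lower bound must cover all estimators, and we obtain it by a convexity argument that avoids evaluating integrals over the orthogonal group.

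Section 2 gives the model and the method, Section 3 the theory, and Section 4 some examples. Proofs are in the Appendix.

## 2. Methodology

### 2.1. Underlying sparse models

Let $\mathbf X\sim N(0,\Sigma)$, and let $\beta_1,\ldots,\beta_K$ be orthonormal eigenvectors of $\Sigma$ with eigenvalues $\lambda_1>\cdots>\lambda_K$. Write $\mathcal J(j)$ for the support of $\beta_j$, and label the variables so that $\mathcal I=\bigcup_j\mathcal J(j)=\{1,\ldots,s\}$. The number $K$, the supports, and a known bound $q\ge s$ are fixed, while $d$ and $\Sigma$ depend on $n$.

Put $p=d-s$ and split the data matrix as $(Y,W)$, where $Y$ is $n\times s$ and $W$ is $n\times p$. Partition $\Sigma$ and $\Omega=\Sigma^{-1}$ accordingly, and write $\Gamma=\Sigma_{YY}$. We identify $\beta_j$ with its first $s$ coordinates. Then $B=(\beta_1,\ldots,\beta_K)$ belongs to
$$\Theta=\{A\in\mathbb R^{s\times K}:A^\top A=I,\ A_{\ell j}=0\text{ for }\ell\notin\mathcal J(j)\}.$$
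The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We assume the following for some constant $\kappa\ge1$.

**(A1)** $\lambda_j-\lambda_{j+1}\ge1/\kappa$ for $j\le K$. Here $\lambda_{K+1}$ is the maximum of $v^\top\Sigma v$ over unit vectors $v\in\mathbb R^d$ that are orthogonal to $\beta_1,\ldots,\beta_K$ and have at most $2q$ nonzero entries.

**(A2)** All eigenvalues of $\Sigma$ are at least $1/\kappa$, at most $\kappa$ of them exceed $\kappa$, and $\|\Gamma\|\le\kappa$.

**(A3)** $B$ converges to a matrix $B_\infty$ whose $j$th column has support $\mathcal J(j)$. As functions of the free entries, the constraints $\beta_j^\top\beta_k=\delta_{jk}$ with $j\le k$ and $\mathcal J(j)\cap\mathcal J(k)\ne\emptyset$ have linearly independent gradients at $B_\infty$.

Conditions (A1) and (A2) hold if the $\beta_j$ are the leading eigenvectors, with separated eigenvalues, of any matrix with spectrum in $[1/\kappa,\kappa]$. They also allow finitely many dense factors with diverging variances. The gradient condition in (A3) is automatic if $K\le2$, or if any two supports are equal or disjoint. It makes $\Theta$ a smooth manifold near $B_\infty$. The tangent space at $B$ is
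$$\mathcal T_n=\{T:B^\top T+T^\top B=0,\ T_{\ell j}=0\text{ for }\ell\notin\mathcal J(j)\}.$$

### 2.2. Stratified PCA

*Subset Selection.* Among the $q\times q$ principal submatrices of $\hat\Sigma=n^{-1}\sum_i\mathbf X^i\mathbf X^{i\top}$, take one whose $K$ largest eigenvalues have the largest sum, as in Vu and Lei (2013). Let $\hat\Pi$ be the projection on the corresponding eigenvectors, padded with zeros. Form $Y$ from the variables with $\hat\Pi_{\ell\ell}>\{\log(dn)/n\}^{1/4}$, and $W$ from the others. Let $\tilde B$ hold the $K$ leading eigenvectors of $\hat\Gamma=Y^\top Y/n$, and put $\hat{\mathcal J}(j)=\{\ell:|\tilde B_{\ell j}|>n^{-1/4}\}$.

*Stratification.* Let $u_1,\ldots,u_n$ be orthonormal eigenvectors of the $n\times n$ matrix $WW^\top$, in increasing order of eigenvalue, chosen as a function of $WW^\top$. For $a=1,\ldots,m$, block $a$ consists of the $k_a$ indices in $((a-1)n/m,\,an/m]$. Let $Y_a$ have rows $u_i^\top Y$ for $i$ in block $a$, and compute
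$$\hat\Gamma_a=\frac{Y_a^\top Y_a}{k_a},\qquad \hat H=\sum_{a=1}^m\frac{k_a}{n}\,\hat\Gamma_a^{-1}.\tag{2.1}$$

*Estimation of Loading Vectors.* Let $\hat B$ minimize
$$Q_n(A)=\sum_{j=1}^K\log(A^\top\hat\Gamma A)_{jj}+\log\det(A^\top\hat HA)\tag{2.2}$$
subject to $\|A-\tilde B\|_F\le n^{-1/4}$ and $A\in\hat\Theta$, the set $\Theta$ built from the $\hat{\mathcal J}(j)$. All other loadings are set to zero. If a step is undefined, the output is arbitrary.

Any $m=m_n$ with $m\to\infty$ and $m/n\to0$ will do. We write $\hat B^*$ for the estimator computed with the true supports. The signs of estimated columns are always taken to agree with those of $B$.

To see why stratification helps, note that the scores $YB$ are independent of $W$. They therefore have the same variance in every block. A combination of the retained variables that is correlated with $W$ has a variance that changes from block to block. The harmonic mean $\hat H^{-1}$ of the $\hat\Gamma_a$ then falls below their arithmetic mean $\hat\Gamma$ in that direction, and (2.2) penalizes the discrepancy.

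### 2.3. Numerical algorithm

After selection, the method needs one eigendecomposition of $WW^\top$ and an optimization of fixed dimension. By the expansions in Section A.3, one Newton step on $\hat\Theta$, started at the point nearest to $\tilde B$, is first-order equivalent to $\hat B$. For $K=1$ one may instead take the eigenvector for the smallest eigenvalue of $\hat\lambda^{-1}\hat\Gamma+\hat\lambda\hat H$, where $\hat\lambda=\|\hat\Gamma\|$.

The selection step examines $O(d^q)$ subsets, but any consistent selector can replace it. When the $\beta_j$ are the leading eigenvectors of $\Sigma$, the convex program of Vu et al. (2013) can be used.

## 3. Theoretical Properties

### 3.1. Information in the deleted variables

Let $\varphi$ be the density of $(Y,WO)$, where $O$ is an independent uniformly distributed orthogonal $p\times p$ matrix. Define
$$\Psi=-\nabla_Y\log\varphi(Y,W),\qquad H_n=n^{-1}E(\Psi^\top\Psi).\tag{3.1}$$
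The deleted variables enter the efficiency bound only through the $s\times s$ matrix $H_n$. It satisfies $\Gamma^{-1}\preceq H_n\preceq\Omega_{YY}$, as shown in Section A.1.

To describe its limit, suppose that $p/n\to\gamma\in[0,\infty]$. Let $\theta_i$ and $v_i$ be the eigenvalues and eigenvectors of $\Sigma_{WW}$. Put $\omega_n=1$ if $\gamma<\infty$. If $\gamma=\infty$, put $\omega_n=(n^{-1}\sum_{\theta_i\le\kappa}\theta_i^2)^{1/2}$, which is of order $(p/n)^{1/2}$. The matrix-valued measure
$$\nu_n=\sum_{i=1}^p\theta_i^{-1}\,\Sigma_{YW}v_iv_i^\top\Sigma_{WY}\ \delta_{\theta_i/\omega_n}$$
records how much of $\Gamma$ is explained by each principal component of the deleted variables. Consider the following condition.

**(L)** $p/n\to\gamma$, $\Gamma\to\Gamma_\infty$, and $\nu_n\to\nu$ weakly on $[0,\infty]$. If $0<\gamma<\infty$, the empirical distribution of the $\theta_i$ converges to some $\rho_0$.

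Under (A2), every subsequence has a further subsequence that satisfies (L). For $z$ in the upper half-plane, let $g(z)$ be the solution in that half-plane of
$$z=-\frac1g+\gamma\int\frac{\theta\,d\rho_0(\theta)}{1+\theta g}\quad(0<\gamma<\infty),\qquad z=-\frac1g-g\quad(\gamma=\infty).$$
Then $g$ is the Stieltjes transform of a Marchenko–Pastur law or the semicircle law, which we denote by $\rho$. It extends continuously to the real line, except possibly at zero when $\gamma<\infty$. The law $\rho$ has mass $(1-\gamma)_+$ at zero and otherwise has density $f=\pi^{-1}\operatorname{Im}g$ (Silverstein and Choi (1995)). For $\gamma=0$ set $f=0$. Finally, where $f(x)>0$, put
$$\Gamma_0=\Gamma_\infty-\nu([0,\infty]),\qquad\Gamma(x)=\Gamma_0+\int_{[0,\infty)}\frac{d\nu(\theta)}{|1+\theta g(x)|^2}.$$

**Theorem 1.** *Assume* (A2), *$m\to\infty$ and $m/n\to0$. Then $E\|\hat H-H_n\|\to0$. If* (L) *also holds, then*
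$$H_n\to H=(1-\gamma)_+\,\Gamma_0^{-1}+\int_{f>0}\Gamma(x)^{-1}f(x)\,dx,\tag{3.2}$$
*and $H=\Gamma_\infty^{-1}$ if and only if $\nu((0,\infty])=0$.*

### 3.2. Efficiency

Let $P=I-BB^\top$. For $T$ with columns $T_j$, define
$$F_n(T)=\sum_{j<k}\frac{(\lambda_j-\lambda_k)^2}{\lambda_j\lambda_k}(\beta_k^\top T_j)^2+\sum_{j=1}^KT_j^\top P\big(\lambda_j^{-1}\Gamma+\lambda_jH_n-2I\big)PT_j.\tag{3.3}$$
By (A1) and $H_n\succeq\Gamma^{-1}$, this form is uniformly positive definite on $\mathcal T_n$. Let $\zeta_n$ be the Gaussian element of $\mathcal T_n$ with density proportional to $\exp\{-F_n(T)/2\}$.

**Theorem 2.** *Assume* (A1)–(A3), *$m\to\infty$ and $m/n\to0$.*

(i) *If $\log d=o(n)$, then with probability tending to one $\hat{\mathcal J}(j)=\mathcal J(j)$ for all $j$, so that $\hat B=\hat B^*$.*

(ii) *For every bounded continuous function $\ell$, $E\ell\{n^{1/2}(\hat B^*-B)\}-E\ell(\zeta_n)\to0$.*

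Every quantity in (3.3) is estimated consistently, so Theorem 2 also gives confidence regions.

For the lower bound, take $\epsilon_n\to0$ with $n^{1/2}\epsilon_n\to\infty$. Let $\mathcal N_n$ consist of the matrices
$$\Sigma'=\begin{pmatrix}R&0\\0&O\end{pmatrix}\Sigma\begin{pmatrix}R&0\\0&O\end{pmatrix}^{\!\top},\qquad R,O\text{ orthogonal},\quad\|R-I\|\le\epsilon_n,\quad RB\in\Theta.$$
Such a matrix has the same eigenvalues as $\Sigma$, and its loadings $B'=RB$ have the same supports for large $n$.

**Theorem 3.** *Under the conditions of Theorem 2, let $\ell\ge0$ be bounded and continuous, with convex symmetric sublevel sets. Then*
$$\inf_{\check B}\ \sup_{\Sigma'\in\mathcal N_n}E_{\Sigma'}\,\ell\{n^{1/2}(\check B-B')\}=E\ell(\zeta_n)+o(1),\tag{3.4}$$
*where the infimum is over all estimators, including those that know $\mathcal N_n$. The value is attained by $\hat B^*$. It is also attained by $\hat B$ if $\log d=o(n)$ and all the other eigenvalues of $\Sigma$ are at most $\lambda_K-1/\kappa$.*

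An estimator based on $Y$ alone, such as the oracle of Lee, Lee, and Park (2012), is subject to Theorem 3 with $p=0$. Then $H_n=\Gamma^{-1}$, so deletion reduces the information (3.3) by
$$\sum_j\lambda_jT_j^\top P(H_n-\Gamma^{-1})PT_j.$$
Suppose that the loading vectors have a common support. The oracle is then ordinary PCA on $Y$, and it attains the reduced bound (Anderson (1963)). The matrix $PT$ ranges over all matrices with columns orthogonal to $B$, and $(H_n-\Gamma^{-1})B=0$ by (A.8) below. This gives the following dichotomy.

**Corollary.** *Assume* (A1)–(A3) *and* (L), *and let the supports be equal, as they are when $K=1$. The oracle attains the bound* (3.4) *for all such $\ell$ if and only if $\nu((0,\infty])=0$. For $\gamma<\infty$ this means that all canonical correlations between the retained and deleted variables tend to zero. For $\gamma=\infty$ it holds whenever $\|\Sigma\|=o\{(d/n)^{1/2}\}$.*

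The rotations $O$ in $\mathcal N_n$ express the absence of any assumed coordinate structure among the deleted variables. With such structure one may do better. For example, if variables that are pure noise can be screened out consistently, as in Lee, Lee, and Park (2012), our results apply to the remaining variables with a smaller $p$. We do not treat non-Gaussian data or a growing number of nonzero loadings.

## 4. Numerical Properties

The numbers in this section are evaluations of the limits above. Let $K=1$ and
$$\Sigma=I+10\beta_1\beta_1^\top+ww^\top,\qquad\beta_1=2^{-1/2}(1,1,0,\ldots,0)^\top,\qquad w=(\sqrt2,-\sqrt2,w_0,\ldots,w_0)^\top.$$
The limiting variance of $n^{1/2}(\hat\beta_1-\beta_1)$ is $(5/11+11h-2)^{-1}$, where $h$ is the eigenvalue of $H$ in the direction $(1,-1)^\top$. The oracle has $h=1/5$. We consider two models.

(1) Let $p/n\to\gamma<\infty$ and $pw_0^2=4$. In that direction $\nu$ has mass $16/5$ at $5$. For $\gamma>0$, (3.2) gives $h=1+(4+\gamma)\,g(9+9\gamma/4)$, and for $\gamma=0$ it gives $h=5/9$.

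(2) Let $p/n\to\infty$ and $pw_0^2=\theta(p/n)^{1/2}$. Then $\nu$ has mass $4$ at $\theta$, and $h=1+(4/\theta)\,g(\theta+5/\theta)$.

Table 1. Asymptotic variance of the oracle divided by that of stratified PCA.

| Model (1) | Ratio | Model (2) | Ratio |
|---|---|---|---|
| $\gamma=0$ | 6.98 | $\theta=0$ | 1.00 |
| $\gamma=1$ | 6.16 | $\theta=0.5$ | 1.52 |
| $\gamma=10$ | 3.24 | $\theta=1$ | 2.91 |
| $\gamma=100$ | 1.33 | $\theta=2$ | 6.56 |

Except when $\gamma=0$, every covariance between a retained and a deleted variable is $O(n^{-1/2})$. The gains therefore come from variables whose relevance cannot be detected consistently one at a time.

With unequal supports there can be a further gain from imposing the zero constraints jointly. In the second simulation model of Lee, Lee, and Park (2012), with $\sigma=0.5$, the asymptotic covariance matrix for $\beta_1$ has trace $3.23$ for their oracle and $1.29$ under (3.3).

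## Appendix

Constants $C$ depend only on $s$ and $\kappa$. For a symmetric matrix $A$, $\operatorname{osc}(A)$ is the difference between its extreme eigenvalues.

### A.1. Approximation of the score

We begin with a deterministic inequality.

**Lemma 1.** *Let $D=\operatorname{diag}(x_1,\ldots,x_N)$ with $x_1\le\cdots\le x_N$, let $G$ be symmetric, and let $b,c$ be $N\times s$. Suppose that $R=I$ maximizes $\operatorname{tr}(GRDR^\top)+2\operatorname{tr}(c^\top Rb)$ over orthogonal $R$. Split the indices into consecutive blocks, and let $b_a,c_a$ be the corresponding rows. For every integer $t\ge1$, after at most $t^2$ blocks are removed,*
$$\sum_a\|c_ab_a^\top-b_ac_a^\top\|\le t^{-1}\{4\|b\|_F\|c\|_F+3\operatorname{osc}(D)\operatorname{osc}(G)\}.$$

**Proof.** Stationarity at $R=I$ gives $DG-GD=cb^\top-bc^\top$. Take diagonal blocks, and subtract from $D_a$ and $G_a$ the midpoints of their spectra. This yields
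$$\|c_ab_a^\top-b_ac_a^\top\|\le\tfrac12\operatorname{osc}(D_a)\operatorname{osc}(G_a).\tag{A.1}$$

We may assume that $w=\operatorname{osc}(D)/t^2$ is positive. Remove the blocks with $\operatorname{osc}(D_a)>w$, of which there are at most $t^2$. Group the others into cells according to the interval $[x_1+jw,\,x_1+(j+1)w)$ that contains their smallest entry. Number the nonempty cells $1,\ldots,L$ in increasing order. Within a cell the numbers $\operatorname{osc}(D_a)$ sum to at most $2w$. The entries of $D$ in cells $i$ and $i'=i+t+2$ are at least $tw$ apart. Let $g_i^+$ and $g_i^-$ be the maximum and minimum of $v^\top Gv$ over unit vectors supported on cell $i$, attained at $v_i^+$ and $v_i^-$.

Let $P_x$ project on the coordinates with $x_j>x$, so that $D=x_1I+\int_{x_1}^{x_N}P_x\,dx$. Let $\Delta(x)$ be the maximum of $\operatorname{tr}\{G(P'-P_x)\}$ over projections $P'$ with the rank of $P_x$. A rotation $R$ that maps the coordinate vectors to the ordered eigenvectors of $G$ attains all these maxima at once. The maximality of $I$ therefore gives
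$$\int_{x_1}^{x_N}\Delta(x)\,dx=\operatorname{tr}(GRDR^\top)-\operatorname{tr}(GD)\le4\|b\|_F\|c\|_F.$$

For a given $x$, consider all $i$ with $g_i^+>g_{i'}^-$ such that $x$ separates cells $i$ and $i'$. Replacing $v_{i'}^-$ by $v_i^+$ in the range of $P_x$, for all these $i$ together, gives a projection of the same rank. So $\Delta(x)$ is at least the sum of $g_i^+-g_{i'}^-$ over these $i$. Integrating over $x$,
$$tw\sum_{i\le L-t-2}(g_i^+-g_{i'}^-)_+\le4\|b\|_F\|c\|_F.$$
At most $t+2$ terms at each end are unpaired, and hence
$$\sum_{i\le L}(g_i^+-g_i^-)\le\frac{4\|b\|_F\|c\|_F}{tw}+(t+2)\operatorname{osc}(G).$$
By (A.1), the sum in the lemma is at most $w$ times the left side. $\square$

Under the mixture density $\varphi$, the rows of $(Y,W)$ given $O$ are Gaussian with a rotated precision matrix $\Omega^O$, and $\Omega^O_{YY}=\Omega_{YY}$. Any statistic unchanged by rotations of $W$, such as $(Y,WW^\top,\Psi)$, has the same law under $\varphi$ as under $\Sigma$. Put
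$$\xi=Y\Omega_{YY}+W\Omega^O_{WY},\qquad\bar\Omega=E(\Omega^O\mid Y,W).$$
Given $(W,O)$, the rows of $\xi$ are independent $N(0,\Omega_{YY})$, and $Y$ equals its conditional mean plus $\xi\Omega_{YY}^{-1}$. Differentiation of $\varphi$ gives
$$\Psi=E(\xi\mid Y,W)=Y\Omega_{YY}+\Phi,\qquad\Phi=W\bar\Omega_{WY}.\tag{A.2}$$
Jensen's inequality gives $H_n\preceq\Omega_{YY}$. Since $E\Psi^\top Y=E\xi^\top Y=nI$, the Cauchy–Schwarz inequality gives $H_n\succeq\Gamma^{-1}$.

Define $\xi_a,\Psi_a,\Phi_a$ in the same way as $Y_a$. Let $\hat\Psi$ be the matrix with $\hat\Psi_a=Y_a\hat\Gamma_a^{-1}$, a blockwise version of the shrinkage term of Efron and Morris (1972). Then $\hat\Psi^\top\hat\Psi=n\hat H$ and $\hat\Psi^\top Y=nI$.

**Lemma 2.** *Under* (A2), *for all $p$ and all $m$ with $n/m\ge s+\kappa+9$,*
$$n^{-1}E\|\Psi-\hat\Psi\|_F^2\le C(m^{-1/6}+m/n).$$

**Proof.** *Step 1: inverse moments.* The $j$th diagonal entry of $(Y_a^\top Y_a)^{-1}$ is the inverse squared distance from column $j$ of $Y_a$ to the span of the other columns. Given these columns and $(W,O)$, column $j$ is Gaussian with covariance $\Omega_{jj}^{-1}I$. The squared distance is thus stochastically at least $\chi^2_{k_a-s+1}/\kappa$, and
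$$E\|\hat\Gamma_a^{-1}\|^4\le C.\tag{A.3}$$

*Step 2: the part of $\Psi_a$ in the column space of $Y_a$.* Let $\Pi_a$ project on this space. Write $Y_a=M_a+E_a$ with $E_a=\xi_a\Omega_{YY}^{-1}$, and let $\Pi'_a$ project on the column space of the conditional mean $M_a$. We have
$$\Pi_a\xi_a-\hat\Psi_a=Y_a(Y_a^\top Y_a)^{-1}\{(Y_a-E_a)^\top\Pi'_a\xi_a+E_a^\top\xi_a-k_aI\}.$$
Its Frobenius norm is at most
$$\|\Pi'_a\xi_a\|_F+k_a^{-1/2}\|\hat\Gamma_a^{-1}\|^{1/2}\big(\|E_a\|\,\|\Pi'_a\xi_a\|_F+\|E_a^\top\xi_a-k_aI\|_F\big).$$
The projection $\Pi_a'$ has rank at most $s$ and depends only on $(W,O)$. Also, $E_a^\top\xi_a-k_aI$ is a centered sum of $k_a$ independent terms. By (A.3), the last display has second moment at most $C$. Conditioning on $(Y,W)$ and using (A.2),
$$\sum_aE\|\Pi_a\Psi_a-\hat\Psi_a\|_F^2\le Cm.\tag{A.4}$$

*Step 3: convexity.* The function $S\mapsto\log\int\exp\{-\operatorname{tr}(\Omega^OS)/2\}\,dO$ is convex and invariant under rotations of the last $p$ coordinates. At $S=(Y,W)^\top(Y,W)$ its gradient is $-\bar\Omega/2$. The tangent inequality then shows that
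$$\operatorname{tr}(\bar\Omega S')\ge\operatorname{tr}(\bar\Omega S)\quad\text{for every such rotation }S'\text{ of }S.$$

Set aside the last block, and any block that contains both zero and positive eigenvalues of $WW^\top$. On a block of zero eigenvalues, $\Phi_a=0$. Let $D$ be the diagonal matrix of the eigenvalues in the remaining blocks, and let the columns of $\mathcal V$ be the corresponding right singular vectors of $W$. Put
$$G=\mathcal V^\top\bar\Omega_{WW}\mathcal V,\qquad c=\mathcal V^\top\bar\Omega_{WY},\qquad b=\mathcal V^\top W^\top Y.$$
Rotating within the span of $\mathcal V$ shows that $(D,-G,b,-c)$ satisfies the hypothesis of Lemma 1.

We have $b_a=D_a^{1/2}Y_a$ and $\Phi_a=D_a^{1/2}c_a$. Subtracting from $D_a^{1/2}$ the midpoint of its spectrum gives
$$e_a:=\|\Phi_aY_a^\top-Y_a\Phi_a^\top\|\le\|c_ab_a^\top-b_ac_a^\top\|+2\operatorname{osc}(D_a^{1/2})\|c_a\|\,\|Y_a\|.$$
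At most $t$ blocks have $\operatorname{osc}(D_a^{1/2})>\|D\|^{1/2}/t$. So there is a random set of at most $t^2+t+2$ bad blocks such that
$$\sum_{a\text{ good}}e_a\le\frac{\mathcal E}{t},\qquad\mathcal E=6\|D\|^{1/2}\|c\|_F\|Y\|_F+3\operatorname{osc}(D)\operatorname{osc}(G).\tag{A.5}$$

*Step 4: $E\mathcal E\le Cn$.* Write $WW^\top=W_0W_0^\top+W_1W_1^\top$, where $W_1$ holds the population principal components with $\theta_i>\kappa$. The rank of $W_1$ is less than the size of the last block. By interlacing, the entries of $D$ lie between the extreme eigenvalues of $W_0W_0^\top$. Also $\|G\|\le\kappa$ and $\|c\|\le\kappa$. If $p\le4n$, the claim follows from $E\|W_0\|^2\le Cn$.

Let $p>4n$, and let $Z$ denote an $n\times p$ standard Gaussian matrix. We use two standard facts. First, for symmetric $A$, the $L^4$ norm of $\|ZAZ^\top-\operatorname{tr}(A)I\|$ is at most $C\|A\|(np)^{1/2}$, by Bernstein's inequality and a net of the sphere. Second, the smallest singular value of $Z$ is below $p^{1/2}-n^{1/2}-u$ with probability at most $e^{-u^2/2}$ (Davidson and Szarek (2001)).

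Put $\tau=\sum_{\theta_i\le\kappa}\theta_i\asymp p$. The first fact bounds $\|D-\tau I\|$ by $C(np)^{1/2}$ in $L^4$.

Next, $W\Omega^O_{WW}W^\top$ has the law of $ZAZ^\top$ with $A=\Sigma_{WW}^{1/2}\Omega_{WW}\Sigma_{WW}^{1/2}$. If $r_1$ is the largest canonical correlation between the two groups of variables, then
$$\|A\|=(1-r_1^2)^{-1}=\|\Gamma^{1/2}\Omega_{YY}\Gamma^{1/2}\|\le\kappa^2.$$
The matrix $D^{1/2}GD^{1/2}$ is a compression of $E(W\Omega^O_{WW}W^\top\mid Y,W)$. So $\|D^{1/2}GD^{1/2}-\operatorname{tr}(A)I\|$ is also at most $C(np)^{1/2}$ in $L^4$.

By the second fact, $D\succeq pI/(16\kappa)$ outside an event of probability at most $e^{-p/32}$. When this holds, $\|c\|_F\le Cp^{-1/2}\|\Phi\|_F$ and
$$\|G-\tau^{-1}\operatorname{tr}(A)I\|\le Cp^{-1}\{\|D^{1/2}GD^{1/2}-\operatorname{tr}(A)I\|+\|D-\tau I\|\}.$$
On the exceptional event $c$ and $G$ are bounded. By (A.2), $\|\Phi\|_F$ is at most $Cn^{1/2}$ in $L^4$. Hence $\|c\|_F$ and $\operatorname{osc}(G)$ are at most $C(n/p)^{1/2}$ in $L^4$, and Hölder's inequality gives the claim.

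*Step 5: the remaining part of $\Psi_a$.* Let $z_a=k_a^{-1/2}\|(I-\Pi_a)\Psi_a\|_F$. By (A.2), $Ez_a^6\le C$. The identity
$$(I-\Pi_a)\Psi_aY_a^\top=(I-\Pi_a)(\Phi_aY_a^\top-Y_a\Phi_a^\top)$$
gives $z_a\le C\|\hat\Gamma_a^{-1}\|^{1/2}e_a/k_a$. Write $z_a^2=z_a^{3/2}z_a^{1/2}$ and apply the Cauchy–Schwarz inequality. By (A.3), (A.5) and Step 4,
$$\frac1mE\sum_{a\text{ good}}z_a^2\le C\Big(\frac1m\sum_aEz_a^3\|\hat\Gamma_a^{-1}\|^{1/2}\Big)^{1/2}\Big(\frac{E\mathcal E}{nt}\Big)^{1/2}\le Ct^{-1/2}.$$
By the Cauchy–Schwarz inequality again, the bad blocks contribute at most $C(t^2/m)^{1/2}$. Take $t=\lceil m^{1/3}\rceil$ and add (A.4). $\square$

### A.2. Proof of Theorem 1

By passing to subsequences we may assume (L).

*A resolvent limit.* Let $\gamma>0$. Put $L=WW^\top/n$ if $\gamma<\infty$, and $L=(WW^\top-\tau I)/(n\omega_n)$ otherwise. Define $L_0$ in the same way from $W_0$. The spectral distributions of $L_0$ and $L$ converge in probability to $\rho$. This is the Marchenko–Pastur theorem for $\gamma<\infty$, and Theorem 2.1 of Wang and Paul (2014) for $\gamma=\infty$. We claim that, for $\operatorname{Im}z>0$,
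$$n^{-1}Y^\top(L-z)^{-1}Y\xrightarrow{p}M(z):=g(z)\Big\{\Gamma_0+\int_{[0,\infty)}\frac{d\nu(\theta)}{1+\theta g(z)}\Big\}.\tag{A.6}$$

Suppose first that all $\theta_i\le\kappa$ and $\gamma<\infty$. By Theorem 1 of Rubio and Mestre (2011), for bounded deterministic vectors $u$ and $v$,
$$u^\top(n^{-1}W^\top W-z)^{-1}v+z^{-1}u^\top(I+g\Sigma_{WW})^{-1}v\xrightarrow{p}0.$$
Write $Y=WA+E_0$, with $A=\Sigma_{WW}^{-1}\Sigma_{WY}$ and $E_0$ independent of $W$. We have $n^{-1}W^\top(L-z)^{-1}W=I+z(n^{-1}W^\top W-z)^{-1}$. So $WA$ contributes $gA^\top\Sigma_{WW}(I+g\Sigma_{WW})^{-1}A+o_p(1)$, which tends to the integral term in (A.6). Conditioning on $W$ shows that $E_0$ contributes $g\Gamma_0+o_p(1)$ and that the cross terms are $o_p(1)$.

Suppose next that all $\theta_i\le\kappa$ and $\gamma=\infty$. Then $\nu$ is concentrated at zero, and $M=g\Gamma_\infty$. Write $W=YA'+E'$, with $A'$ bounded and $E'$ independent of $Y$. Replace $Y$ in this expression by an independent copy. Since $A'$ has rank at most $s$, this changes $WW^\top$ by $O_p(n)$ in norm, and hence $L$ by $o_p(1)$. The new matrix has the law of $L$ and is independent of $Y$, which gives (A.6).

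In general, $L=L_0+n^{-1}Z_1D_1Z_1^\top$ and $Y=Y_0+Z_1A_1$. Here $Z_1$ is the standardized $W_1$ and is independent of $(Y_0,W_0)$, the matrix $A_1$ is bounded, and $D_1$ is diagonal with entries $\theta_i/\omega_n$. Along a further subsequence, the preceding cases apply to $(Y_0,W_0)$. With $R_0=(L_0-z)^{-1}$, the Woodbury identity reads
$$(L-z)^{-1}=R_0-n^{-1}R_0Z_1\big(D_1^{-1}+n^{-1}Z_1^\top R_0Z_1\big)^{-1}Z_1^\top R_0.$$
Now $n^{-1}Z_1^\top R_0Z_1=gI+o_p(1)$ and $n^{-1}Z_1^\top R_0Y_0=o_p(1)$. The middle inverse is $O_p(1)$ because $\operatorname{Im}g>0$. So the contribution of $Y_0$ is unchanged, the cross terms vanish, and $Z_1A_1$ contributes $gA_1^\top(I+gD_1)^{-1}A_1+o_p(1)$. This proves (A.6).

*Limits of the blocks.* Let $\mu_n$ put mass $n^{-1}Y^\top u_iu_i^\top Y$ at the $i$th eigenvalue of $L$. By (A.6), $\mu_n$ converges vaguely in probability to a measure $\mu$ with Stieltjes transform $M$, and $\mu(\mathbb R)\preceq\Gamma_\infty$. The function $M$ extends continuously to the open set $\{f>0\}$. There $\mu$ has density $\pi^{-1}\operatorname{Im}M(x)=\Gamma(x)f(x)$.

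For any $\gamma\ge0$, let $\mathcal U$ be the union of $(0,(1-\gamma)_+)$ and the image of $\{f>0\}$ under the distribution function of $\rho$. This set is open and has full measure in $(0,1)$. Put $\Gamma^\circ(u)=\Gamma_0$ on the first part and $\Gamma^\circ(u)=\Gamma(x_u)$ on the second, where $x_u$ is the $u$-quantile of $\rho$. Then $\Gamma^\circ$ is continuous on $\mathcal U$, $\Gamma^\circ\succeq I/\kappa$, and $H=\int_0^1\Gamma^\circ(u)^{-1}du$.

Fix $m$, and write $\hat H^{(m)}$ for the statistic in (2.1). If $[(a-1)/m,a/m]\subset\mathcal U$, then
$$\hat\Gamma_a\xrightarrow{p}m\int_{(a-1)/m}^{a/m}\Gamma^\circ(u)\,du.$$
On the first part of $\mathcal U$ this holds because the block eventually lies in the null space of $WW^\top$, so that $Y_a$ has independent $N(0,\Omega_{YY}^{-1})$ rows. On the second it follows from the convergence of $\mu_n$ and of the quantiles. By (A.3), the inverses converge in $L^1$, and each of the other blocks contributes at most $C/m$ in $L^1$. The fraction of these other blocks tends to zero as $m\to\infty$. Dominated convergence gives
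$$\lim_{m\to\infty}\limsup_{n\to\infty}E\|\hat H^{(m)}-H\|=0.$$

Lemma 2 gives $E\|\hat H^{(m)}-n^{-1}\Psi^\top\Psi\|\le C(m^{-1/6}+m/n)^{1/2}$. Use this first with $m$ fixed and large, and then with $m=m_n$. We obtain
$$H_n\to H,\qquad E\|n^{-1}\Psi^\top\Psi-H_n\|\to0,\qquad E\|\hat H-H_n\|\to0.\tag{A.7}$$

*The case of equality.* If $\nu((0,\infty])=0$, then $\Gamma^\circ=\Gamma_\infty$, since $\nu(\{0\})=0$ when $\gamma<\infty$. So $H=\Gamma_\infty^{-1}$.

The converse is immediate for $\gamma=0$. For $\gamma>0$, put $\Gamma(0)=\Gamma_0$ if $\rho$ has an atom at zero. Then $\Gamma(x)\,d\rho\preceq d\mu$, and hence
$$\int\{\Gamma(x)^{-1}-\Gamma_\infty^{-1}\}\,\Gamma(x)\,\{\Gamma(x)^{-1}-\Gamma_\infty^{-1}\}\,d\rho\preceq H-\Gamma_\infty^{-1}.$$
If the right side vanishes, then $\Gamma(x)=\Gamma_\infty$ for $\rho$-almost all $x$. Since $\mu(\mathbb R)\preceq\Gamma_\infty$, this forces $\mu=\Gamma_\infty\rho$ and $M=g\Gamma_\infty$. Let $z$ tend to a real point to the left of the support of $\rho$, where $g>0$. The formula for $M$ then gives $\nu((0,\infty])=0$. $\square$

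### A.3. Proof of Theorem 2

(i) By (A1) and (A2), all variances are at most $\kappa$. So $\delta_n=\max_{\ell,\ell'}|\hat\Sigma_{\ell\ell'}-\Sigma_{\ell\ell'}|$ is $O_p[\{\log(dn)/n\}^{1/2}]$. Restrict $\Sigma$ to the union of $\mathcal I$ and the $q$ chosen indices. By (A1), $\Pi=BB^\top$ is the leading rank-$K$ projection of this submatrix, with gap at least $1/\kappa$. Since $\operatorname{tr}(\hat\Sigma\hat\Pi)\ge\operatorname{tr}(\hat\Sigma\Pi)$,
$$(2\kappa)^{-1}\|\hat\Pi-\Pi\|_F^2\le\operatorname{tr}\{\Sigma(\Pi-\hat\Pi)\}\le2q\delta_n\|\hat\Pi-\Pi\|_F.$$
With (A3), this shows that $\mathcal I$ is selected with probability tending to one. Then $\tilde B-B=O_p(n^{-1/2})$, and the sets $\mathcal J(j)$ are selected as well.

(ii) Complete $B$ to an orthogonal matrix $(B,B_\perp)$. Put $U=YB$, $V=YB_\perp$ and $\Lambda=\operatorname{diag}(\lambda_j)$. The matrix $U$ is independent of $(V,W)$, also under the mixture. Let $\Psi_V$ and $\hat\Psi_V$ be the analogues of $\Psi$ and $\hat\Psi$ for the data $(V,W)$, which also satisfy (A2). Then
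$$\Psi=U\Lambda^{-1}B^\top+\Psi_VB_\perp^\top,\qquad H_n=B\Lambda^{-1}B^\top+B_\perp J_nB_\perp^\top,\qquad J_n=n^{-1}E\Psi_V^\top\Psi_V.\tag{A.8}$$
Consider bounded directions $T=BA+B_\perp N$ with $A$ antisymmetric, and define
$$S_n(T)=n^{-1/2}\operatorname{tr}\{U^\top\Psi_VN-\Lambda^{-1}U^\top VN-\Lambda^{-1}U^\top UA\}.$$

*Normality of $S_n$.* Given $(V,W)$, the terms in $N$ are centered Gaussian with variance $n^{-1}\sum_j\lambda_j\|(\Psi_V-V/\lambda_j)N_j\|^2$. Lemma 2 gives $n^{-1}\Psi_V^\top V\xrightarrow{p}I$. With (A.7), this variance equals the second sum in (3.3) up to $o_p(1)$.

The term in $A$ is asymptotically normal, with variance equal to the first sum in (3.3). It changes by $o_p(1)$ if $U$ is projected off the columns of $(\Psi_V,V)$, and it is then conditionally independent of the terms in $N$. Thus $S_n(T)$ is asymptotically $N(0,F_n(T))$. Linearity in $T$ gives joint normality.

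*The gradient of $Q_n$.* Since $\operatorname{tr}A=0$, the derivative of $Q_n$ at $B$ in the direction $T$ is
$$\dot Q_n(T)=\frac2n\sum_j\frac{\{U^\top(UA+VN)\}_{jj}}{\beta_j^\top\hat\Gamma\beta_j}+2\operatorname{tr}\{(B^\top\hat HB)^{-1}B^\top\hat HB_\perp N\}.$$
Block inversion of $\hat\Gamma_a$ gives
$$B^\top\hat HB_\perp=-\frac1n\sum_ak_aC_a^{-1}U_a^\top\hat\Psi_{V,a},\qquad C_a=U_a^\top\{I-V_a(V_a^\top V_a)^{-1}V_a^\top\}U_a.$$
Given $(V,W)$, the blocks are independent. The matrix $C_a$ is Wishart with scale $\Lambda$ and $k_a-s+K$ degrees of freedom, and it is independent of the centered matrix $U_a^\top\hat\Psi_{V,a}$. Moreover, $E\|k_aC_a^{-1}-\Lambda^{-1}\|^2\le C/k_a$, and $E\|\hat\Psi_{V,a}\|_F^2\le Ck_a$ by (A.3). Replacing $k_aC_a^{-1}$ by $\Lambda^{-1}$ therefore causes an error $O_p(m^{1/2}/n)=o_p(n^{-1/2})$.

By Lemma 2 and the independence of $U$, we have $U^\top(\hat\Psi_V-\Psi_V)=o_p(n^{1/2})$. Also $\beta_j^\top\hat\Gamma\beta_j=\lambda_j+o_p(1)$, and $B^\top\hat HB=\Lambda^{-1}+o_p(1)$ by (A.7) and (A.8). Hence
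$$\dot Q_n(T)=-2n^{-1/2}S_n(T)+o_p(n^{-1/2}).\tag{A.9}$$

*The Hessian of $Q_n$.* Replace $(\hat\Gamma,\hat H)$ by $(\Gamma,H_n)$ in (2.2), and take a smooth curve $B+uT+O(u^2)$ of matrices with orthonormal columns. For a unit vector $v$,
$$v^\top\Gamma v=\lambda_j+(v-\beta_j)^\top(\Gamma-\lambda_jI)(v-\beta_j).$$
So the first term of (2.2) changes by $u^2\sum_jT_j^\top(\lambda_j^{-1}\Gamma-I)T_j+O(u^3)$.

The second term depends only on the column space, which is spanned by $B+B_\perp\{uN+O(u^2)\}$. By (A.8), it changes by $u^2\sum_jN_j^\top(\lambda_jJ_n-I)N_j+O(u^3)$. The two changes sum to $u^2F_n(T)+O(u^3)$. Since $\hat\Gamma$ and $\hat H$ are consistent, $Q_n$ has second derivative
$$2F_n(T)+o_p(1)\tag{A.10}$$
along such curves, uniformly for $u=o(1)$.

By (A3), $\Theta$ is parametrized near $B$ as $B+T+O(\|T\|^2)$, $T\in\mathcal T_n$, with uniformly bounded derivatives. The point $B$ is feasible with probability tending to one. By (A.9) and (A.10), the minimizer is within $O_p(n^{-1/2})$ of $B$, and hence interior. Therefore
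$$n^{1/2}(\hat B^*-B)=\arg\min_{T\in\mathcal T_n}\{F_n(T)-2S_n(T)\}+o_p(1).$$
The normality of $S_n$ gives (ii). $\square$

### A.4. Proof of Theorem 3

*Upper bound.* The proof of Theorem 2(ii) uses (A1) only for vectors supported on $\mathcal I$. It thus applies to every sequence $\Sigma'\in\mathcal N_n$. For such a sequence $(B,\Gamma,H_n)$ becomes $(RB,R\Gamma R^\top,RH_nR^\top)$ with $R\to I$. So the risk of $\hat B^*$ is $E\ell(\zeta_n)+o(1)$, uniformly on $\mathcal N_n$. Under the last condition of the theorem, (A1) holds throughout $\mathcal N_n$, and Theorem 2(i) applies uniformly as well.

*Lower bound.* Pass to a subsequence along which $F_n$ converges to a form $F$. Let $\mathcal T$ be the tangent space at $B_\infty$, and let $\zeta$ be the limit in law of $\zeta_n$. We show that the mixtures over $O$ are locally asymptotically normal.

For $T\in\mathcal T$, choose $B'\in\Theta$ with $n^{1/2}(B'-B)\to T$. Let $B'_\perp$ be the orthonormal polar factor of $(I-B'B'^\top)B_\perp$, and put $R=B'B^\top+B'_\perp B_\perp^\top$. Then $R-I=O(n^{-1/2})$ and $B_\perp^\top(R-I)B_\perp=O(n^{-1})$. So $R=\exp(n^{-1/2}A_n)$ for bounded antisymmetric matrices $A_n$ with
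$$A_nB\to T,\qquad B_\perp^\top A_nB_\perp\to0.$$
For large $n$, this $R$ and any $O$ define a member of $\mathcal N_n$. The mixture over $O$ has density $\varphi(YR,W)$. With $Y^u=Y\exp(un^{-1/2}A_n)$,
$$\log\frac{\varphi(YR,W)}{\varphi(Y,W)}=\int_0^1\eta_n(Y^u,W)\,du,\qquad\eta_n(Y,W)=-n^{-1/2}\operatorname{tr}(\Psi^\top YA_n).$$

We work under $\varphi$. For antisymmetric $A$, (A.2) shows that $n^{-1/2}\operatorname{tr}(\Psi^\top YA)$ is a conditional expectation of the centered sum $n^{-1/2}\operatorname{tr}(\xi^\top YA)$. Its $L^4$ norm is thus at most $C\|A\|$. So $\eta_n$ is bounded in $L^4$, and the block $B_\perp^\top A_nB_\perp$ contributes $o_p(1)$ to it. By (A.8), the other blocks contribute $S_n(A_nB)$. Let $\psi(u)=Q_n\{\exp(uA_n)B\}$. Then (A.9) gives
$$\eta_n(Y,W)=S_n(A_nB)+o_p(1)=-\tfrac12n^{1/2}\psi'(0)+o_p(1).\tag{A.11}$$

Next, the law of $(Y^u,W)$ has bounded chi-squared divergence from that of $(Y,W)$, uniformly in $u\in[0,1]$. Before mixing, the second moment of the likelihood ratio is $\det(I-\Delta^2)^{-n/2}$. Here $\Delta=\Sigma^{-1/2}\Sigma^u\Sigma^{-1/2}-I$, and $\Sigma^u$ is the covariance matrix of a row of $(Y^u,W)$. The matrix $\Delta$ has rank at most $2s$. Its norm is $O(n^{-1/2})$ because $\|\Omega\|$ and $\|\Gamma\|$ are bounded. Mixing cannot increase the divergence.

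It follows that (A.11) also holds with $Y^u$ in place of $Y$. This substitution turns $\psi(\cdot)$ into $\psi(\cdot+un^{-1/2})$. By (A.10),
$$\eta_n(Y^u,W)=S_n(A_nB)-uF(T)+o_p(1).$$
The divergence bound and the $L^4$ bound show that the remainder is bounded in $L^2$, uniformly in $u$. It therefore tends to zero in $L^1$, and we may integrate over $u$:
$$\log\frac{\varphi(YR,W)}{\varphi(Y,W)}=S_n(A_nB)-\tfrac12F(T)+o_p(1).$$
The variables $S_n(A_nB)$ converge jointly, for finitely many $T$, to a centered Gaussian linear process with variance $F(T)$. The mixtures are thus locally asymptotically normal with information $F$.

The local asymptotic minimax theorem (van der Vaart and Wellner (1996), Theorem 3.11.5) now applies. For any sequence of estimators, it states that the supremum, over finite subsets of $\mathcal T$, of the lower limit of the maximal risk on the subset is at least $E\ell(\zeta)$. The risk under each mixture is at most the maximal risk over $\mathcal N_n$, and (3.4) follows. $\square$
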